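# A Short Proof and the Exact Scope of Uniform Smoothness for Penalty-Based Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Penalty methods for bilevel optimization can take large steps when the smoothness constant of the penalized objective does not grow with the penalty. Jiang, Xiao and Chen [1] state that this holds for strongly convex lower-level problems with coupled constraints. That theorem is false as stated, so it cannot be proved at full strength: a scalar quadratic example meets every hypothesis and has smoothness constant equal to the penalty. We give a short, self-contained proof of a corrected theorem. On a compact upper-level domain, the claimed $\mathcal O(1)$ bound holds if the square roots of the lower-level multipliers and slacks are Lipschitz. This condition is weaker than strict complementarity, and it is necessary if the bound is to hold for all linear upper-level objectives. The proof pairs two differentiated optimality systems with each other and solves neither. Without the extra condition, it gives a pointwise bound almost everywhere.**

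***Index Terms*—bilevel optimization, penalty, smoothness, complementarity**

## I. Introduction

Hierarchical decisions in learning, pricing and network design are often modeled by bilevel optimization (BLO). When the upper-level (UL) variable also restricts the lower-level (LL) feasible set, the problem reads

$$\min_{x\in\mathcal X}\ \phi(x):=f(x,y_g^*(x)),\qquad y_g^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\tag{1}$$

where $\mathcal Y(x):=\{y\in\mathcal Y:c(x,y)\le0\}$. Penalty methods avoid differentiating $y_g^*$ by minimizing

$$F_\gamma(x):=\min_{y\in\mathcal Y(x)}\big(f(x,y)+\gamma g(x,y)\big)-\gamma\min_{y\in\mathcal Y(x)}g(x,y).\tag{2}$$

Estimating the two terms separately gives the smoothness constant $l_{F,1}=\mathcal O(\gamma)$. With $\gamma$ of order $\epsilon^{-0.5}$, this leads to $\mathcal O(\epsilon^{-1.5})$ gradient steps. The main theorem of Jiang, Xiao and Chen [1, Thm. 3] asserts that $l_{F,1}=\mathcal O(1)$ for all $\gamma$ above a finite threshold $\gamma^*$. Their argument compares closed-form second derivatives of the two value functions, first for non-coupled and then for coupled constraints. We ask:

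**(Q):** *When is $F_\gamma$ smooth uniformly in $\gamma$, and can this be shown without computing either Hessian?*

TABLE I: Smoothness of $F_\gamma$ for a strongly convex LL problem

| Source | LL constraint | Further condition | $l_{F,1}$ |
|---|---|---|---|
| [3] | none | none | $\mathcal O(1)$ |
| [1] | non-coupled or coupled | none | $\mathcal O(1)$ claimed |
| Proposition 1 | non-coupled or coupled | none | can equal $\gamma$ |
| Theorems 2, 3 | non-coupled or coupled | $\mathcal X$ compact | $\mathcal O(1)$ for every $f$ iff Assumption 3 holds |

### A. Contributions

In Section III, **C1)** *we disprove [1, Thms. 1 and 3] as stated.* Our positive results are therefore corrections of those statements. In Section IV-A, **C2)** *we derive one identity that isolates the only term of $\nabla^2F_\gamma$ that can grow with $\gamma$.* It treats coupled and non-coupled constraints together, and it needs no inverse Hessian, critical cone or directional differentiability theory. In Section IV-B, **C3)** *we deduce $\mathcal O(1)$-smoothness under a condition that we also prove necessary.* In Section IV-C, **C4)** *we recover the $\mathcal O(\epsilon^{-1})$ outer-loop complexity under that condition.*

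All proofs are in the Appendix. Beyond calculus, they use only the Karush–Kuhn–Tucker (KKT) conditions and Rademacher's theorem that Lipschitz maps are differentiable almost everywhere (a.e.).

### B. Prior art

*Uniform smoothness* without LL constraints is due to Chen, Ma and Zhang [3]. They show that the Hessians of the two value functions differ by $\mathcal O(1/\gamma)$, which is also our target. Kwon et al. [4] view $F_\gamma$ as a difference quotient in $\sigma=1/\gamma$ and analyze it under strict complementarity. We use their parametrization. The gradient formula for coupled constraints appears in [5]. An extended version [2] of [1] also announces the $\mathcal O(1)$ bound; our comparison is with the statements in the main text of [1].

*Active-set changes* are known to make $\phi$ nonsmooth. Our counterexample is a variant of [4, Example 2] and [2, Fig. 1], and what we add is its conflict with uniform smoothness. Yang, Jiang and Yue [6] show that penalty directions can be misleading even when $\phi$ is smooth. Strict complementarity at every $x$ forces a constant active set [7, Thm. 2.5], whereas our condition allows some changes.

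*The tools* are classical. Lemma 1 is a standard saddle-point estimate. The stability in Lemma 2 goes back to Hager [8] and Robinson [9], and we reprove it. The pairing in Section IV-A is the device behind Maxwell–Betti reciprocity in mechanics. Assumption 3 has the form of Glaeser's inequality [10]. We do not know of an earlier statement of the equivalence in Theorems 2 and 3.

## II. Preliminaries of the Penalty Reformulation

**Assumption 1 (Objectives).** *On $\mathcal X\times\mathcal Y$, the functions $f,g$ are twice differentiable, their gradients are Lipschitz in $(x,y)$, and their Hessians are Lipschitz in $y$ uniformly in $x$. In the variable $y$, $f$ is $l_{f,0}$-Lipschitz and $g$ is $\mu_g$-strongly convex.*

**Assumption 2 (Constraints).** *(1) $\mathcal X$ is closed and convex, $\mathcal Y=\{y:\psi(y)\le0\}$ for finitely many convex $C^3$ functions $\psi_j$ (possibly none), and each $\mathcal Y(x)$ is nonempty. (2) Each $c_i$ is convex in $y$ and satisfies the first sentence of Assumption 1. (3) At $y_g^*(x)$, the $y$-gradients of the active components of $(c,\psi)$ are linearly independent (LICQ).*

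These are the hypotheses of [1, Thm. 3], with its "smooth boundary" of $\mathcal Y$ read as $C^3$ and LICQ read as in [2, Def. 8]. Indeed, if $p$ is the gauge of such a domain about an interior point, one can take $\psi=(p-\frac12)_+^4-\frac1{16}$. Polyhedral domains are covered too, but not the arbitrary closed convex domains allowed in [1, Thm. 1].

From now on we append $\psi$ to $c$. By LICQ, $\mathcal Y$ has interior points. Passing to the affine hull, we assume that $\mathcal X$ does too.

Put $\sigma=1/\gamma$, and allow $\sigma=0$. We keep $\sigma$ small enough that $g+\sigma f$ is $\frac{\mu_g}2$-strongly convex in $y$. Denote its minimum over $\mathcal Y(x)$ by $v_\sigma(x)$, its minimizer by $y_\sigma(x)$ and its multiplier by $\lambda_\sigma(x)$. Then $F_\gamma=(v_\sigma-v_0)/\sigma$. Define

$$L_\sigma:=g+\sigma f+\langle\lambda,c\rangle,\qquad s_\sigma(x):=-c(x,y_\sigma(x)),\qquad z_\sigma:=(y_\sigma,\lambda_\sigma,s_\sigma).$$

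The KKT conditions are

$$\nabla_yL_\sigma(x,y_\sigma,\lambda_\sigma)=0,\qquad\lambda_\sigma\ge0,\qquad s_\sigma\ge0,\qquad\langle\lambda_\sigma,s_\sigma\rangle=0.\tag{3}$$

We work near a base point $\bar x\in\mathcal X$, with $\bar y=y_0(\bar x)$ and $\bar\lambda=\lambda_0(\bar x)$. By LICQ there is $\rho>0$ such that the rows $\nabla_yc_i(\bar x,\bar y)$ with $s_{0,i}(\bar x)\le\rho$ form a matrix $\bar B$ satisfying $\|\bar B^\top b\|\ge\rho\|b\|$ for all $b$. We call these constraints *retained*. Constants in $\mathcal O(\cdot)$ may depend on the problem and on $\bar x$, but not on $\sigma$, the nearby point $x$, or the direction of differentiation.

**Lemma 1.** *Let $Q\succeq\frac{\mu_g}2I$ and $B$ have norm $\mathcal O(1)$, with $\|B^\top w\|\ge\frac\rho2\|w\|$ for all $w$. If $Qa+B^\top b=\mathcal O(\delta)$ and $Ba+e=\mathcal O(\delta)$, then*

$$\|(a,b,e)\|^2=\mathcal O\big(\delta^2+\max\{\langle b,e\rangle,0\}\big).$$

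**Lemma 2.** *Under Assumptions 1 and 2, there are a convex neighborhood $U$ of $\bar x$ in $\mathcal X$ and $\bar\sigma>0$ such that $z_\sigma(x)$ is unique and Lipschitz in $(x,\sigma)\in U\times[0,\bar\sigma]$. On this set, the constraints that are not retained have slack at least $\rho/2$, and*

$$\nabla_{(x,y)}L_\sigma(x,y_\sigma(x),\lambda_\sigma(x))=(\nabla v_\sigma(x),0).\tag{4}$$

The proofs are in Appendices A and B. In local arguments we drop the constraints that are not retained.

## III. A Counterexample under a Non-Coupled Constraint

**Example 1.** *Let $\mathcal X=[-1,1]$, $\mathcal Y=\mathbb R$ and*

$$f(x,y)=y-\tfrac x2,\qquad g(x,y)=\tfrac12(y-x)^2,\qquad c(y)=-y.$$

All Hessians are constant, $f$ is Lipschitz, $\mu_g=1$, $\nabla_yc=-1$, and $\mathcal Y$ has no boundary. Hence Assumptions 1–5 of [1] hold. Since $y_\sigma(x)=(x-\sigma)_+$, substitution in (2) gives

$$F_\gamma(x)=-\frac x2+\begin{cases}0,&x\le0,\\ \gamma x^2/2,&0\le x\le1/\gamma,\\ x-1/(2\gamma),&x\ge1/\gamma.\end{cases}\tag{5}$$

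Thus $F_\gamma'(x)=-\frac12+\min\{\gamma x_+,1\}$, from which the next statement can be read off.

**Proposition 1.** *In Example 1, the smallest smoothness constant of $F_\gamma$ is $\gamma$. For any step size $\eta\in(0,2]$ and any $\gamma\ge2/\eta$, projected gradient descent started at $0$ alternates between $0$ and $\eta/2$, with generalized gradient of norm $\frac12$.*

This contradicts [1, Thms. 1 and 3] and the $\gamma$-independent step size deduced from them. Replacing $y$ by $y-x$ gives the same $F_\gamma$ with the coupled constraint $x-y\le0$.

The step that fails is [1, Lemma 3], which uses one index set for both value functions at every $x$ once $\gamma>\gamma^*$. For $0<x<\sigma$, the constraint is inactive at $y_0(x)$ and active at $y_\sigma(x)$. There $v_0''=0$ and $v_\sigma''=1$, however small $\sigma$ is.

Unbounded domains cause a separate failure, even with a constant active set.

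**Example 2.** *Let $\mathcal X=\mathcal Y=\mathbb R$, $f=\sin y$, $g=\frac12(y+1)^2$ and $c=x^2-y$. For $\gamma>1$, the function $g+\sigma f$ increases on $y\ge0$, so $y_\sigma(x)=y_0(x)=x^2$. Then $F_\gamma(x)=\sin(x^2)$, whose derivative is not Lipschitz.*

## IV. Uniform Smoothness under Coupled Constraints

### A. Comparing the two value functions

Fix $\sigma\in(0,\bar\sigma]$. By Lemma 2, both $z_0$ and $z_\sigma$ are differentiable at a.e. $x\in\operatorname{int}U$, with derivatives of size $\mathcal O(1)$. Fix such an $x$ and a unit vector $d$, and let a prime denote the derivative along $d$.

For $\tau\in\{0,\sigma\}$, put $u_\tau=(d,y_\tau')$. Let $H_\tau$ be the Hessian of $L_\tau$ and $J_\tau$ the Jacobian of $c$, both taken in $(x,y)$ at the solution with parameter $\tau$. Lemma 2 and the assumptions show that these matrices are bounded and that

$$H_\sigma-H_0=\mathcal O(\sigma),\qquad J_\sigma-J_0=\mathcal O(\sigma).\tag{6}$$

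Differentiating (4) and the definition of $s_\tau$ gives

$$H_\tau u_\tau+J_\tau^\top\lambda_\tau'=(\nabla^2v_\tau\,d,\,0),\qquad J_\tau u_\tau=-s_\tau'.\tag{7}$$

The $y$-block on the right of the first equation is zero. Its inner product with any vector $(d,w)$ is therefore $v_\tau''$. We pair the equation for $\sigma$ with $u_0$, pair the equation for $0$ with $u_\sigma$, and subtract. Since $H_0$ is symmetric,

$$v_\sigma''-v_0''=u_0^\top(H_\sigma-H_0)u_\sigma+\langle\lambda_\sigma',J_\sigma u_0\rangle-\langle\lambda_0',J_0u_\sigma\rangle.\tag{8}$$

**Lemma 3.** *Suppose Assumptions 1 and 2 hold. At such a point $x$, put $R=\langle\lambda_0',s_\sigma'\rangle$, $A=\langle\lambda_\sigma',s_0'\rangle$ and $E=\|z_\sigma'-z_0'\|$. Then*

$$F_\gamma''=\gamma(R-A)+\mathcal O(1),\tag{9}$$

$$E^2=\mathcal O(\sigma^2+|R|+|A|).\tag{10}$$

The proof is in Appendix C. A nonnegative function has zero derivative at an interior zero, so complementarity gives

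$$\lambda_{\tau,i}'\ne0\ \Rightarrow\ \lambda_{\tau,i}>0\ \Rightarrow\ s_{\tau,i}=0\ \Rightarrow\ s_{\tau,i}'=0,\tag{11}$$

and likewise with $\lambda$ and $s$ exchanged. Thus $R$ involves only constraints that the penalty releases, and $A$ only constraints that it activates. When there are none, (9) is already the desired bound.

### B. The corrected theorem and its converse

The following condition controls $R$ and $A$. It involves neither $f$ nor $\gamma$.

**Assumption 3.** *For every $i$, the functions $\sqrt{\lambda_{0,i}}$ and $\sqrt{s_{0,i}}$ are Lipschitz on $\mathcal X$.*

**Theorem 2.** *Suppose $\mathcal X$ is compact and Assumptions 1–3 hold. There are finite constants $\gamma^*$ and $l_{F,1}$ such that $F_\gamma$ is $l_{F,1}$-smooth on $\mathcal X$ for all $\gamma>\gamma^*$.*

The proof is in Appendix D. On a compact domain, strict complementarity ($\lambda_{0,i}+s_{0,i}>0$ everywhere) implies Assumption 3, because each of these functions is then locally zero or locally bounded away from zero.

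Assumption 3 is strictly weaker. Take $\mathcal X=[-1,1]$, $\mathcal Y=[-2,2]$, $g=\frac12(y-x^3)^2$ and $c=-y$. The slack is $(x_+)^3$ and the multiplier is $((-x)_+)^3$, so the assumption holds although the active set changes.

The assumption is still restrictive, since it excludes a solution that reaches a constraint at nonzero speed. However, no weaker condition on the LL problem can replace it.

**Theorem 3.** *Suppose $\mathcal X$ is compact and the LL problem satisfies Assumptions 1 and 2. Suppose that the conclusion of Theorem 2 holds for each linear objective $f(x,y)=\langle q,y\rangle$, with constants that may depend on $q$. Then Assumption 3 holds.*

The proof is in Appendix E. Without Assumption 3, the pointwise bound of [1, Thm. 1] survives with weaker quantifiers, even for coupled constraints.

**Proposition 4.** *Suppose $\mathcal X$ is compact and Assumptions 1 and 2 hold. There is $l<\infty$ such that a.e. $x\in\mathcal X$ has a finite threshold $\gamma^*(x)$ with*

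$$\limsup_{r\downarrow0}\frac{|\langle\nabla F_\gamma(x+rd)-\nabla F_\gamma(x),d\rangle|}{r}\le l\quad\text{for all }\gamma>\gamma^*(x),\ \|d\|=1.$$

The proof is in Appendix F. Both weakenings are needed: in Example 1 the bound fails at $x=0$, and $\gamma^*(x)\to\infty$ as $x\downarrow0$.

**Remark 1.** Theorem 2 uses compactness only to make the local constants uniform. They depend on $\bar x$ only through $1/\rho$, $\|\bar\lambda\|$, $\|\nabla c(\bar x,\bar y)\|$ and the first three derivatives of $\psi$ on the unit ball about $\bar y$. The theorem therefore holds on any closed convex $\mathcal X$ on which these quantities are bounded. This includes the case without LL constraints.

### C. Convergence rate of penalty-based gradient descent

ALT-PBGD [1] and BLOCC [5] update $x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta g_t)$, where $g_t$ estimates $\nabla F_\gamma(x_t)$ from approximate LL solutions. Stationarity is measured by the generalized gradient $G_\eta(x)=\eta^{-1}\big(x-\mathrm{Proj}_{\mathcal X}(x-\eta\nabla F_\gamma(x))\big)$.

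**Proposition 5.** *In the setting of Theorem 2, let $\gamma>\gamma^*$, $0<\eta\le1/l_{F,1}$ and $\|g_t-\nabla F_\gamma(x_t)\|\le\delta$. With $D=\max_{\mathcal X}\phi-\min_{\mathcal X}\phi+l_{f,0}^2/(2\mu_g\gamma)$,*

$$\frac1T\sum_{t=0}^{T-1}\|G_\eta(x_t)\|^2\le\frac{8D}{\eta T}+10\delta^2.$$

The proof is in Appendix G. For $\eta=1/l_{F,1}$ and $\delta^2\le\epsilon/20$, some iterate satisfies $\|G_\eta(x_t)\|^2\le\epsilon$ within $\mathcal O(\epsilon^{-1})$ steps, uniformly in $\gamma$.

## V. Conclusion

Strong convexity and LICQ do not make the penalty reformulation uniformly smooth. Identity (8) traces the failure to constraints that switch between the original and the penalized LL problem. On compact domains, their effect stays bounded for every UL objective exactly when the multipliers and slacks have Lipschitz square roots. In that case the constant step size and the $\mathcal O(\epsilon^{-1})$ outer-loop rate proposed in [1] are valid.

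## Appendix

### A. Proof of Lemma 1

The two relations give $\|b\|+\|e\|=\mathcal O(\|a\|+\delta)$. Pairing the first with $a$ and substituting the second yields

$$\tfrac{\mu_g}2\|a\|^2\le\langle b,e\rangle+\mathcal O(\delta\|a\|+\delta^2).$$

Young's inequality absorbs the term $\delta\|a\|$, and the claim follows. ∎

### B. Proof of Lemma 2

*Localization.* Let $\delta=\|x-\bar x\|+\sigma$, and choose $w$ with $\bar Bw=-\mathbf 1$. By Taylor expansion, $\hat y=\bar y+C\delta w$ lies in $\mathcal Y(x)$ for a large constant $C$ and all small $\delta$. Since $\langle\bar\lambda,c(x,\bar y)\rangle=\mathcal O(\delta)$,

$$L_\sigma(x,y_\sigma,\bar\lambda)\le(g+\sigma f)(x,y_\sigma)\le(g+\sigma f)(x,\hat y)\le L_\sigma(x,\bar y,\bar\lambda)+\mathcal O(\delta).$$

The function $L_\sigma(x,\cdot,\bar\lambda)$ is strongly convex on $\mathcal Y$ and has gradient $\mathcal O(\delta)$ at $\bar y$. Hence $\|y_\sigma(x)-\bar y\|=\mathcal O(\sqrt\delta)$.

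For small $\delta$, the constraints that are not retained therefore have slack at least $\rho/2$. The $y$-Jacobian of the retained ones satisfies the hypothesis on $B$ in Lemma 1. So the multiplier in (3) exists, is unique and is $\mathcal O(1)$.

*Lipschitz continuity.* Take parameters $(x,\sigma)$ and $(\tilde x,\tilde\sigma)$ at distance $r$, with solutions $z$ and $\tilde z=z+\Delta z$. Put $Q=\nabla_{yy}L_\sigma(x,y,\lambda)$ and $B=\nabla_yc(\tilde x,\tilde y)$. Subtracting the stationarity equations, and then the definitions of the slacks, gives

$$Q\Delta y+B^\top\Delta\lambda=\mathcal O(r+\|\Delta y\|^2),\qquad B\Delta y+\Delta s=\mathcal O(r+\|\Delta y\|^2).$$

By (3), $\langle\Delta\lambda,\Delta s\rangle=-\langle\tilde\lambda,s\rangle-\langle\lambda,\tilde s\rangle\le0$. Lemma 1 gives $\|\Delta z\|=\mathcal O(r+\|\Delta y\|^2)$. After we shrink the neighborhood, $\|\Delta y\|$ is small enough to absorb the quadratic term.

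*Gradient.* The function $v_\sigma(x)=L_\sigma(x,y_\sigma(x),\lambda_\sigma(x))$ is Lipschitz. By (3), its gradient equals $\nabla_xL_\sigma-\sum_is_{\sigma,i}\nabla\lambda_{\sigma,i}$ a.e. The sum vanishes, because $\lambda_{\sigma,i}$ is zero near any point where $s_{\sigma,i}>0$. The remaining term is continuous in $x$, so $v_\sigma$ is $C^1$ and (4) holds throughout $U$. ∎

### C. Proof of Lemma 3

By (6) and (7), $J_\sigma u_0=-s_0'+\mathcal O(\sigma)$ and $J_0u_\sigma=-s_\sigma'+\mathcal O(\sigma)$. So (8) becomes $v_\sigma''-v_0''=R-A+\mathcal O(\sigma)$, which is (9).

Next put $(a,b,e)=z_\sigma'-z_0'$. Let $Q$ be the $yy$-block of $H_0$ and $B$ the $y$-block of $J_0$. Subtracting the two copies of (7) gives $Qa+B^\top b=\mathcal O(\sigma)$ and $Ba+e=\mathcal O(\sigma)$. By (11), $\langle\lambda_\tau',s_\tau'\rangle=0$, so $\langle b,e\rangle=-R-A$. Lemma 1 gives (10). ∎

### D. Proof of Theorem 2

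Work at a point $x$ as in Lemma 3, and consider a nonzero term $\lambda_{0,i}'s_{\sigma,i}'$ of $R$. We apply (11) to each factor.

- Since $s_{\sigma,i}'\ne0$, we have $\lambda_{\sigma,i}=0$, so $\lambda_{0,i}=\mathcal O(\sigma)$ by Lemma 2. Assumption 3 then gives $|\lambda_{0,i}'|=\mathcal O(\sqrt{\lambda_{0,i}})=\mathcal O(\sqrt\sigma)$.
- Since $\lambda_{0,i}'\ne0$, we have $s_{0,i}'=0$, so $|s_{\sigma,i}'|\le E$.

Exchanging $\lambda$ and $s$ treats $A$. Thus $|R|+|A|=\mathcal O(\sqrt\sigma E)$. Now (10) reads $E^2=\mathcal O(\sigma^2+\sqrt\sigma E)$, so $E=\mathcal O(\sqrt\sigma)$ and $|R|+|A|=\mathcal O(\sigma)$. By (9), $F_\gamma''=\mathcal O(1)$ for every unit $d$.

By Lemma 2, $\nabla F_\gamma$ is Lipschitz on the convex set $U$. Its derivative is symmetric and, as just shown, has norm $\mathcal O(1)$ a.e. Its Lipschitz constant on $U$ is therefore $\mathcal O(1)$. Cover $\mathcal X$ by finitely many such neighborhoods, and take the largest constant and the largest threshold $1/\bar\sigma$. Convexity of $\mathcal X$ makes the bound global. ∎

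### E. Proof of Theorem 3

We choose objectives that only activate or only release constraints, so that $R$ and $A$ cannot cancel in (9).

*Test objectives.* Fix $\bar x$ and put $\bar Q=\nabla_{yy}L_0(\bar x,\bar y,\bar\lambda)$. For each set $N$ of retained constraints and each pair $(b,e)\in\{(\mathbf 1_N,0),(0,\mathbf 1_N)\}$, choose $a$ with $\bar Ba=-e$ and set

$$f(x,y)=-\langle\bar Qa+\bar B^\top b,\,y\rangle.$$

There are finitely many such objectives. One choice of $U$, $\bar\sigma$ and constants thus serves them all, both in Lemmas 2 and 3 and in the hypothesis of the theorem.

The $y$-Hessians of $g$ and $c_i$ are jointly continuous. Indeed, for $y\in\operatorname{int}\mathcal Y$ they are limits, uniform in $x$, of continuous difference quotients of gradients. Lipschitz continuity in $y$ then gives joint continuity on $\mathcal X\times\mathcal Y$.

Since $\Delta z:=z_\sigma(x)-z_0(x)=\mathcal O(\sigma)$, expanding stationarity and the slacks gives, as $(x,\sigma)\to(\bar x,0)$,

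$$\bar Q\Delta y+\bar B^\top\Delta\lambda=\sigma(\bar Qa+\bar B^\top b)+o(\sigma),\qquad\bar B\Delta y+\Delta s=o(\sigma).$$

So Lemma 1 applies to $\Delta z-\sigma(a,b,e)$ with $\delta=o(\sigma)$. By (3), $b,e\ge0$ and $\langle b,e\rangle=0$,

$$\langle\Delta\lambda-\sigma b,\Delta s-\sigma e\rangle\le\langle\lambda_0+\sigma b,s_0+\sigma e\rangle=\sigma\big(\langle b,s_0\rangle+\langle\lambda_0,e\rangle\big).$$

After shrinking $U$ and $\bar\sigma$, we obtain a constant $C>0$ with

$$\|\Delta z-\sigma(a,b,e)\|^2\le\tfrac14\sigma^2+C\sigma\big(\langle b,s_0\rangle+\langle\lambda_0,e\rangle\big).\tag{12}$$

*Slacks.* At a.e. $x\in\operatorname{int}U$, the maps $z_0$ and $z_\sigma$ are differentiable for every test objective and every integer power of two $\sigma\le\bar\sigma$. Fix such an $x$, a unit $d$ and a retained index $i$, and put $t=s_{0,i}(x)$. We claim that $|s_{0,i}'|^2=\mathcal O(t)$.

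This follows from (11) if $t=0$, and from Lemma 2 if $t\ge\bar\sigma/(4C)$. Otherwise choose a power of two $\sigma\in[2Ct,4Ct)$, and use the test objective with

$$N=\{j:s_{0,j}(x)=0\}\cup\{i\},\qquad(b,e)=(\mathbf 1_N,0).$$

Then $\langle b,s_0\rangle=t$, so the right side of (12) is less than $\sigma^2$. For $j\in N$, this forces $\lambda_{\sigma,j}>0$ and hence $s_{\sigma,j}'=0$. For $j\notin N$, we have $s_{0,j}>0$ and hence $\lambda_{0,j}'=0$. Therefore $R=0$.

The assumed smoothness and (9) now give $A=\mathcal O(\sigma)$. Since $s_{\sigma,i}'=0$, (10) yields

$$|s_{0,i}'|^2\le E^2=\mathcal O(\sigma)=\mathcal O(t).$$

*Multipliers.* Repeat the argument with $t=\lambda_{0,i}(x)$, $N=\{j:\lambda_{0,j}(x)=0\}\cup\{i\}$ and $(b,e)=(0,\mathbf 1_N)$. Now (12) gives $s_{\sigma,j}>0$, hence $\lambda_{\sigma,j}'=0$, for $j\in N$. For $j\notin N$ we have $s_{0,j}'=0$. So $A=0$, $R=\mathcal O(\sigma)$ and $|\lambda_{0,i}'|^2=\mathcal O(t)$.

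*Square roots.* Each $h\in\{s_{0,i},\lambda_{0,i}\}$ is thus Lipschitz, with $\|\nabla h\|^2=\mathcal O(h)$ a.e. on $U$. The functions $\sqrt{h+\varepsilon}$ are therefore Lipschitz uniformly in $\varepsilon>0$, and so is their limit $\sqrt h$. A constraint that is not retained has zero multiplier and a Lipschitz slack of at least $\rho/2$, so the same conclusion holds for it. Compactness and convexity of $\mathcal X$ give Assumption 3. ∎

### F. Proof of Proposition 4

By compactness it suffices to treat one neighborhood $U$. Let $z_0$ be differentiable at $x\in\operatorname{int}U$. Choose $\gamma^*(x)\ge1/\bar\sigma$ so that, for $\gamma>\gamma^*(x)$, every positive entry of $(\lambda_0(x),s_0(x))$ is also positive in $(\lambda_\sigma(x),s_\sigma(x))$.

Take a sequence $r_k\downarrow0$ attaining the upper limit. By Lemma 2, the quotients $(z_\sigma(x+r_kd)-z_\sigma(x))/r_k$ converge along a subsequence to some $z_\sigma'=\mathcal O(1)$. The derivation of (9) uses only the chain rule and (6), so it applies along this subsequence.

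If $\lambda_{0,i}(x)=0$, then $\lambda_{0,i}'=0$. Otherwise $\lambda_{\sigma,i}>0$ near $x$, so $s_{\sigma,i}$ vanishes near $x$ and $s_{\sigma,i}'=0$. Thus $R=0$, and symmetrically $A=0$. Now (9) gives the bound. ∎

### G. Proof of Proposition 5

Let $\Delta_t=x_{t+1}-x_t$. The projection satisfies $\langle g_t,\Delta_t\rangle\le-\|\Delta_t\|^2/\eta$. By Theorem 2,

$$F_\gamma(x_{t+1})-F_\gamma(x_t)\le-\frac{\|\Delta_t\|^2}{2\eta}+\delta\|\Delta_t\|\le-\frac{\|\Delta_t\|^2}{4\eta}+\eta\delta^2.$$

Strong convexity of $g$ and Lipschitz continuity of $f$ give

$$\phi\ge F_\gamma\ge\phi+\min_{r\ge0}\Big(\frac{\gamma\mu_g}2r^2-l_{f,0}r\Big)=\phi-\frac{l_{f,0}^2}{2\mu_g\gamma}.$$

Hence $F_\gamma(x_0)-F_\gamma(x_T)\le D$, and summation yields $\frac1T\sum_t\|\Delta_t\|^2/\eta^2\le4D/(\eta T)+4\delta^2$. Since the projection is nonexpansive, $\|G_\eta(x_t)\|^2\le2\|\Delta_t\|^2/\eta^2+2\delta^2$. Averaging over $t$ completes the proof. ∎
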